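# Exact random covariance models for sparse networks: decomposability and the cost of triangulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random covariance model of Zhang et al. (2019) ties individual precision matrices to a group-level one through a Kullback–Leibler penalty, which is read as a Wishart random effect. A Wishart matrix has no zeros, however, whereas the individual graphs are meant to be sparse. We ask when the penalty is the negative log-density of a distribution on sparse matrices, with respect to an arbitrary base measure and with a normalizing constant free of the group-level matrix. On every decomposable graph with $p$ nodes we construct such a distribution, with mean exactly the group-level matrix, whenever the weight of the penalty exceeds $p-1$. This threshold is twice that of the Wishart distribution. If the group-level graph is not decomposable, no such distribution exists at any weight unless individuals carry additional edges. For group-level graphs of bounded degree, the union of the possible individual graphs must be as large as a minimum triangulation, up to a factor $O(\log^4p)$. At weights above $p-1$, the least size of this union is of order $p\log p$ for the square lattice and $p^{4/3}$ for the cubic lattice.

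**keywords:** random covariance model; bi-level graphical model; decomposable graph; Wishart distribution; triangulation

## 1 Introduction

A Gaussian graphical model describes the conditional independences among $p$ variables by the zeros of their precision matrix $\Omega$. For a graph $G$ on $\{1,\dots,p\}$, let $\mathcal P_G$ be the cone of real positive definite matrices whose off-diagonal entries vanish outside the edges of $G$. The graph is *decomposable* if it has no chordless cycle of length four or more. A decomposable supergraph on the same nodes is a *triangulation* of $G$.

Several methods estimate such networks from multiple subjects. Danaher et al. (2014) penalize differences between subjects, and Monti et al. (2017) put random effects into nodewise regressions. Zhang et al. (2019) introduced the random covariance model, which estimates sparse individual matrices $\Omega_1,\dots,\Omega_K$ together with a sparse group-level matrix $\Omega_0$. The two levels are linked by the penalty $\lambda_2\sum_kD(\Omega_k,\Omega_0)$, where
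$$D(\Omega,\Omega_0)=\operatorname{tr}(\Omega\Omega_0^{-1})-\log\det(\Omega\Omega_0^{-1})-p .$$
They interpret this penalty as a Wishart distribution centered at $\Omega_0$, and suggest a Bayesian version on that basis. Under a Wishart distribution, though, every individual graph is complete.

Sparse analogues of the Wishart distribution have been studied at length. Restricting the kernel to $\mathcal P_G$ gives the $G$-Wishart distribution (Roverato, 2002). Its normalizing constant depends on $\Omega_0$, and Wong et al. (2025) disproved a conjectured formula for that dependence. On homogeneous graphs, meaning decomposable graphs with no induced four-node path, an invariant base measure removes the dependence (Andersson and Wojnar, 2004). Letac and Massam (2007) define Wishart families on all decomposable graphs from products of powers of minors. On paths with four or more nodes their Laplace transforms contain an extra factor, so the dependence returns (Graczyk et al., 2017, Theorem 3). A related question is whether an exponential family has a dual in the sense of Letac (2022), who showed that the ordinary Wishart family is its own dual.

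In this paper we ask whether *any* base measure turns the penalty into a random effects distribution on sparse matrices, and how many edges the individuals must then be allowed. To our knowledge the question has not been considered. Our contributions are the following. (1) We construct such a distribution on every decomposable graph, for every penalty weight above $p-1$. (2) We find an obstruction that applies to all base measures and all weights. When individuals are confined to the group-level graph, it excludes every non-decomposable graph. (3) When individuals may have additional edges and the weight exceeds $p-1$, we determine the least number of free entries needed, up to logarithmic factors for graphs of bounded degree and up to constants for lattices.

Section 2 formulates the problem and gives the construction. Section 3 states the general results, Section 4 treats lattices and expanders, and Section 5 is a discussion. The proofs are in the Appendix.

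## 2 Methodology

### 2.1 Exact random covariance models

Let $G$ be the group-level graph, so that $\Omega_0$ ranges over $\mathcal P_G$. With $n$ observations per subject, the penalty has weight $a=n\lambda_2/2$ on the log-likelihood scale. We therefore consider individual matrices drawn independently from
$$\frac{e^{-aD(\Omega,\Omega_0)}}{Z(\Omega_0)}\,m(d\Omega),\qquad Z(\Omega_0)=\int e^{-aD(\Omega,\Omega_0)}\,m(d\Omega).\tag{1}$$
A *base measure* $m$ is any nonzero Borel measure on $\mathcal P_H$, for a graph $H$, such that $Z$ is finite on $\mathcal P_G$. It may depend on $a$, $G$ and $H$, but not on $\Omega_0$. It can absorb an $L_1$ penalty, and it can put mass on subgraphs of $H$, so that subjects have different graphs. The smallest admissible $H$ is almost surely the union of the individual graphs once $K$ is large. In the asymptotic theory of Zhang et al. this union is the group-level graph itself, which is the case $H=G$.

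We call $m$ *exact* if $Z$ is constant on $\mathcal P_G$. This means that the penalty accounts for the whole dependence of the random effects likelihood on $\Omega_0$; otherwise a term $K\log Z(\Omega_0)$ is missing. We call $m$ *centered* if (1) has mean $\Omega_0$ for every $\Omega_0\in\mathcal P_G$.

Let $\mu$ be the image of $e^{ap}(\det\Omega)^a\,m(d\Omega)$ under $\Omega\mapsto a\Omega$. With $\Sigma=\Omega_0^{-1}$,
$$Z(\Omega_0)=(\det\Sigma)^aF(\Sigma),\qquad F(\Sigma)=\int e^{-\operatorname{tr}(X\Sigma)}\mu(dX).\tag{2}$$
Since $F$ is decreasing and finite at all positive multiples of $I$, it is finite and smooth on the positive definite cone. Differentiation gives $d\log Z=a\operatorname{tr}\{(\Omega_0-E\Omega)\,d\Sigma\}$. Hence *a centered base measure is exact*.

If an edge $ij$ of $G$ is missing from $H$, take $\Sigma=I+\theta(e_ie_j^T+e_je_i^T)$. Then $Z=(1-\theta^2)^aF(I)$ is not constant. We therefore assume $G\subseteq H$ throughout.

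### 2.2 Construction on a decomposable graph

Let $T$ be decomposable. Number its nodes in a perfect elimination order, so that the set $N_j$ of neighbors of $j$ among $j+1,\dots,p$ is a clique, and put $n_j=|N_j|$. Writing $\Sigma_A$ for a principal submatrix, with $\det\Sigma_\emptyset=1$, define
$$\sigma_j=\frac{\det\Sigma_{\{j\}\cup N_j}}{\det\Sigma_{N_j}},\qquad h(\Sigma)=\prod_{j=1}^p\sigma_j,\qquad P(\Sigma)=\prod_{j=1}^{p-1}\det\Sigma_{N_j}.$$

It is convenient to work with complex matrices and take real parts at the end. Let $\mathcal H_T$ be the cone of Hermitian positive definite matrices with the zero pattern of $T$. Let $x_j=\det X_{\{1,\dots,j\}}/\det X_{\{1,\dots,j-1\}}$ be the pivots of $X$. Let $\partial$ be the matrix of operators $\partial_{ij}=\partial/\partial X_{ji}$, where the $p^2$ entries of $X$ are treated as independent variables. Define
$$f_a(X)=\frac{1}{\pi^{\sum_j n_j}\,\Gamma(a)^p}\;P(\partial)\prod_{j=1}^px_j^{\,a-1-n_j}.\tag{3}$$
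The proposed random effects distribution is
$$\Omega_k=\frac{\operatorname{Re}X}{a},\qquad X\text{ with density }(\det\Omega_0)^{-a}e^{-\operatorname{tr}(X\Omega_0^{-1})}f_a(X)\text{ on }\mathcal H_T.\tag{4}$$

For the path $1-2-3-4$, for example, $P(\partial)=\partial_{22}\partial_{33}\partial_{44}$ and
$$f_a(X)\propto X_{11}X_{44}(\det X)^{a-4}\left\{\det X+(a-3)\det X_{\{1,2\}}\det X_{\{3,4\}}\right\}.$$
In general the derivatives in (3) produce terms of both signs, and the main task is to show that their sum is nonnegative.

## 3 Theoretical properties

**Theorem 1.** *Let $T$ be decomposable and $a>p-1$. Then $f_a\ge0$, and for every real positive definite $\Sigma$,*
$$\int_{\mathcal H_T}e^{-\operatorname{tr}(X\Sigma)}f_a(X)\,dX=h(\Sigma)^{-a}.\tag{5}$$
*For every $\Omega_0\in\mathcal P_T$, (4) is a probability distribution on $\mathcal P_T$ with mean $\Omega_0$. It has the form (1) for a single base measure, with $Z=1$. The average of $K$ independent draws has distribution (4) with $Ka$ in place of $a$.*

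Thus an exact, centered base measure exists on $\mathcal P_H$ whenever $a>p-1$ and $H$ contains a triangulation of $G$. In the terminology of Letac (2022), (5) provides a dual of the hyper Wishart family of Dawid and Lauritzen (1993) in this range.

As a bound in terms of $p$, the threshold cannot be lowered by more than a factor of two, even for trees. If $G=H$ is a star and $Z=1$, then $F=h^{-a}$. Differentiating at $\Sigma=I$ gives $E\det(a\Omega)=a^{p-1}\{a-(p-1)/2\}$, which forces $a>(p-1)/2$.

To state the obstruction, define a *chordless quadrilateral* of $(G,H)$ to be four disjoint nonempty node sets $B_1,\dots,B_4$ satisfying two conditions:

- Q1. Each $B_i$ is connected in $G$, and an edge of $G$ joins $B_i$ to $B_{i+1}$, with indices modulo 4.
- Q2. No edge of $H$ joins $B_1$ to $B_3$, or $B_2$ to $B_4$.

**Theorem 2.** *For each $a>0$ there is a constant $\gamma(a)>1$ with the following property. If $(G,H)$ has $b\ge1$ node-disjoint chordless quadrilaterals, then every base measure on $\mathcal P_H$ satisfies*
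$$\sup_{\mathcal P_G}Z\;\ge\;\gamma(a)^b\,\inf_{\mathcal P_G}Z .$$
*In particular, no base measure on $\mathcal P_H$ is exact or centered.*

Cutting a chordless cycle of $G$ into four arcs gives a chordless quadrilateral of $(G,G)$. The two theorems therefore have the following consequence.

**Corollary 1.** *Let $a>p-1$. An exact base measure on $\mathcal P_G$ exists if and only if $G$ is decomposable, and the same holds for centered base measures. If $G$ is not decomposable, neither exists for any $a>0$.*

A non-decomposable group-level graph thus requires individual edges that the group does not have. To count them, let $\dim H$ be the number of nodes plus the number of edges of $H$, which is the number of free entries in $\mathcal P_H$. Let $r_a(G)$ be the least $\dim H$ for which $\mathcal P_H$ carries an exact base measure, or $\infty$ if there is none. Let $t(G)$ be the least $\dim T$ over triangulations $T$ of $G$.

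**Theorem 3.** *There is a universal constant $c>0$ such that, if $G$ has $p\ge2$ nodes and maximum degree $d\ge1$, then*
$$r_a(G)\ge\frac{c\,t(G)}{\sqrt d\,\log^4p}\quad\text{for all }a>0,\qquad r_a(G)\le t(G)\quad\text{for all }a>p-1 .$$

The lower bound does not assume that $H$ is decomposable or that it contains a triangulation. For bounded degree, it shows that triangulating $G$ optimally and using (4) is nearly the sparsest possible choice.

## 4 Lattice and expander networks

Lattices are the natural group-level graphs for neighboring pixels or voxels, and for them the exact order can be found. Expanders represent sparse networks with many long-range connections.

**Theorem 4.** *Let $a>p-1$.*

*(i) If $G$ is the nearest-neighbor graph on $\{1,\dots,\ell\}^2$, with $p=\ell^2$, then $r_a(G)\asymp p\log p$.*

*(ii) If $G$ is the nearest-neighbor graph on $\{1,\dots,\ell\}^g$, with $g\ge3$ fixed and $p=\ell^g$, then $r_a(G)\asymp p^{2-2/g}$.*

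*(iii) Suppose that $0<\eta\le1$ and that every set $A$ of at most $p/2$ nodes has at least $\eta|A|$ neighbors outside $A$. Then $r_a(G)\ge c\,\eta^2p^2/\log^2p$ for a universal $c>0$.*

*Here $p\ge 2$, the constants do not depend on $a$, and the lower bounds hold for every $a>0$.*

A cubic voxel lattice has fewer than $3p$ edges. Yet under any exact model the subjects collectively use at least a constant times $p^{4/3}$ edges. For an expander of bounded degree, the union of their graphs is complete up to a logarithmic factor in the number of edges.

## 5 Discussion

For weights above $p-1$, the random effects reading of the Kullback–Leibler penalty can be made exact on the group-level graph precisely when that graph is decomposable. Otherwise it can be made exact by adding individual-level edges, and for bounded degree the cost is nearly that of a triangulation. In construction (4) the added entries have mean zero, so they are absent from the group-level network.

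The negative results concern distributions that depend on $\Omega_0$ through the penalty, as in (1). They do not invalidate the method of Zhang et al. as a penalized estimator. We have not estimated $\gamma(a)$, which may be close to one for large $a$, so good approximations are not excluded. Theorems 3 and 4 bound the union of the individual graphs, not the graph of a typical subject.

Two questions remain open. One is whether exact base measures exist on all decomposable graphs for $(p-1)/2<a\le p-1$. The other is whether exactness forces $H$ to contain a triangulation of $G$.

## Appendix

We begin with two known results. For a partition $\kappa$ with at most $q$ rows, let $\rho_\kappa$ be the corresponding irreducible polynomial representation of the $q\times q$ complex matrices. It acts on an inner product space $V_\kappa$, with $\rho_\kappa(X^*)=\rho_\kappa(X)^*$. The exterior powers $\Lambda^r$ correspond to partitions with at most one column. Put $[s]_\kappa=\prod_{(i,j)\in\kappa}(s-j+i)$, where $(i,j)$ is the box in row $i$ and column $j$.

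**Lemma 1** (see Goodman and Wallach, 2009; for (d) also Jucys, 1974).

*(a) The matrix entries of all the $\rho_\kappa(X)$ form a basis of the polynomials in $X$.*

*(b) $V_\kappa\otimes\Lambda^r\mathbb C^q$ is an orthogonal sum of representations $V_\tau$ with $\tau_1\le\kappa_1+1$.*

*(c) Under the matrices $\operatorname{diag}(1,X')$, $V_\kappa$ is an orthogonal sum of representations $\rho_\tau(X')$ with $\tau\subseteq\kappa$.*

*(d) $V_\kappa$ occurs in $(\mathbb C^q)^{\otimes r}$ for $r=|\kappa|$. Let $J_t$ be the sum of the transpositions $(1\,t),\dots,(t-1\;t)$ of tensor factors. Then $\prod_{t=1}^r(s-J_t)$ acts on each copy of $V_\kappa$ as the scalar $[s]_\kappa$.*

**Lemma 2** (Leighton and Rao, 1999; Feige et al., 2008). *Consider a graph on a nonempty node set $U$ with $|U|\le p$, where $p\ge2$. Let $\varphi$ be the largest amount of flow that can be sent simultaneously between every ordered pair of nodes, with at most one unit passing through any node, endpoints included. Then there is a partition $U=A\cup S\cup B$, with no edge between $A$ and $B$ and with $A\cup S$ and $B\cup S$ nonempty, such that*
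$$|S|\le c_0\,\varphi\,|A\cup S|\,|B\cup S|\log p ,$$
*where $c_0$ is a universal constant.*

The next lemma gives the positivity needed for Theorem 1.

**Lemma 3.** *Let $\Delta(X)=\prod_jx_j^{s_j}$ with real $s_j\ge j-2$. For $j<p$ let $P_j(\Sigma)=\langle w_j,\Lambda^{n_j}(\Sigma)w_j\rangle$, where $w_j\in\Lambda^{n_j}\operatorname{span}(e_{j+1},\dots,e_p)$. Then $(P_1\cdots P_{p-1})(\partial)\Delta\ge0$ at $X=I$.*

*Proof.* With $Y=X^{-1}$ we have $\partial_{ij}\det X=Y_{ij}\det X$ and $\partial_{kl}Y_{ij}=-Y_{il}Y_{kj}$. Induction on $r$ gives
$$\partial^{\otimes r}(\det X)^s=(\det X)^s\,Y^{\otimes r}\prod_{t=1}^r(s-J_t).$$
By Lemma 1(d),
$$\rho_\kappa(\partial)(\det X)^s=[s]_\kappa(\det X)^s\rho_\kappa(X^{-1}).\tag{6}$$
This is a known identity of Capelli type; see Okounkov (1996).

For matrices of a given size, let $\mathcal E_r$ be the set of finite sums of polynomials $\langle v,\rho_\kappa(\Sigma)v\rangle$ with $\kappa_1\le r$. By Lemma 1(b), $\mathcal E_r\,\mathcal E_1\subseteq\mathcal E_{r+1}$.

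We now eliminate one index. Write $X/X_{11}$ for the Schur complement of the first diagonal entry. By the chain rule, each polynomial $Q$ in a $q\times q$ matrix determines a polynomial $R_sQ$ in the trailing $(q-1)\times(q-1)$ block such that, for all analytic $\psi$,
$$Q(\partial)\big\{X_{11}^s\,\psi(X/X_{11})\big\}\Big|_{X=\operatorname{diag}(1,X')}=(R_sQ)(\partial)\,\psi(X').$$
The coefficients of $R_sQ$ are polynomials in $s$. Derivatives in the trailing block pass directly to $\psi$. Hence $R_s(Q'Q)=Q'R_sQ$ whenever $Q'$ involves only that block.

Let $Q=\langle v,\rho_\kappa(\cdot)v\rangle$, and decompose $v=\sum_\tau v_\tau$ as in Lemma 1(c). We claim that
$$R_sQ=\sum_\tau\Big\{\prod_{(i,j)\in\kappa\setminus\tau}(s-j+i)\Big\}\langle v_\tau,\rho_\tau(\cdot)v_\tau\rangle.\tag{7}$$
Take $\psi=\det^s$, so that $X_{11}^s\psi(X/X_{11})=(\det X)^s$. By (6) in sizes $q$ and $q-1$, both sides of (7), applied as operators to $(\det X')^s$, give
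$$[s]_\kappa(\det X')^s\sum_\tau\langle v_\tau,\rho_\tau(X'^{-1})v_\tau\rangle .$$
For noninteger $s$ all the numbers $[s]_\tau$ are nonzero. By (6) and Lemma 1(a), a polynomial is then determined by its action on $(\det X')^s$. This proves (7) for noninteger $s$, and continuity gives it for all $s$.

If $\kappa_1\le r$, each factor in (7) is at least $s-r+1$. Therefore $R_s\mathcal E_r\subseteq\mathcal E_r$ whenever $s\ge r-1$.

Finally, put $Q_1=1$ and $Q_{j+1}=P_j\,R_{s_j}Q_j$, so that $Q_j$ is a polynomial in the block indexed by $j,\dots,p$. The pivots of $X/X_{11}$ are $x_2,\dots,x_p$, and $P_j$ involves only indices above $j$. Eliminating the indices in turn shows that the quantity in the lemma is the number $R_{s_p}Q_p$. Since $P_j\in\mathcal E_1$ and $s_j\ge j-2$, induction gives $Q_j\in\mathcal E_{j-1}$ for all $j$, and then $R_{s_p}Q_p\ge0$. $\square$

*Proof of Theorem 1.* Let $s_j=a-1-n_j$ and $\Delta_a=\prod_jx_j^{s_j}$. Cholesky factorization in a perfect elimination order creates no new nonzero entries. Hence $\mathcal H_T$ is parametrized bijectively by
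$$X=\sum_jx_ju_ju_j^*=LL^*,\qquad x_j>0,\quad u_j=e_j+\beta_j,\quad\beta_j\in\mathbb C^{N_j},$$
where the lower triangular matrix $L$ has columns $\sqrt{x_j}\,u_j$. The Jacobian matrix is block triangular, with determinant $\prod_jx_j^{2n_j}$.

*Positivity.* We have $\Delta_a(LYL^*)=\Delta_a(LL^*)\Delta_a(Y)$. Hence, at $X=LL^*$,
$$P(\partial)\Delta_a(X)=\Delta_a(X)\,\big\{(P_1\cdots P_{p-1})(\partial)\Delta_a\big\}(I),\tag{8}$$
where
$$P_j(\Sigma)=\det(L^{-*}\Sigma L^{-1})_{N_j}=\langle w_j,\Lambda^{n_j}(\Sigma)w_j\rangle,\qquad w_j=\bigwedge_{i\in N_j}L^{-1}e_i .$$
As $L^{-1}$ is lower triangular, $w_j$ involves only $e_{j+1},\dots,e_p$. Since $n_j\le p-j$ and $a>p-1$, we have $s_j>j-2$. Lemma 3 gives $f_a\ge0$.

*The transform for large $a$.* Completing the square gives $u_j^*\Sigma u_j=\sigma_j+(\beta_j-\beta_j^0)^*\Sigma_{N_j}(\beta_j-\beta_j^0)$ for some $\beta_j^0$ depending on $\Sigma$. Integrating over $\beta_j$ and then over $x_j$,
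$$\int_{\mathcal H_T}\Delta_a(X)e^{-\operatorname{tr}(X\Sigma)}dX=\prod_j\frac{\pi^{n_j}\Gamma(a)}{\sigma_j^a\det\Sigma_{N_j}}=\frac{\pi^{\sum n_j}\Gamma(a)^p}{h(\Sigma)^aP(\Sigma)}.\tag{9}$$
Each $N_j$ is a clique. Thus $P(\partial)$ is a constant coefficient operator in the real and imaginary parts of the free entries of $\mathcal H_T$.

Write $\Delta_a=(\det X)^{a-1}\prod_jx_j^{-n_j}$. By Fischer's inequality, the reciprocal of each leading minor is at most a polynomial in $\|X\|$ divided by $\det X$. So for large $a$, all derivatives of $\Delta_a$ up to order $\deg P$ vanish at the boundary of $\mathcal H_T$ and grow at most polynomially. We may therefore integrate by parts. This multiplies (9) by $P(\Sigma)$ and proves (5) for large $a$.

*Continuation to $a>p-1$.* Write $L^{-1}=M_p\cdots M_1$, where $M_l$ is the identity with column $l$ replaced by $x_l^{-1/2}e_l-\beta_l$. An element of an exterior power can be written as $\xi+e_l\wedge\xi'$, with $\xi$ and $\xi'$ free of $e_l$. The matrix $M_l$ maps it to $\xi+(M_le_l)\wedge\xi'$. Its squared norm thus grows by a factor of at most $1+x_l^{-1}+|\beta_l|^2$. Moreover, $M_1,\dots,M_j$ fix $e_i$ for $i\in N_j$. Hence
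$$\prod_j\|w_j\|^2\le\prod_l\big(1+x_l^{-1}+|\beta_l|^2\big)^{l-1}.$$
Identity (8) holds for complex $a$. It shows that $|f_a(X)|$ is at most $|\Delta_a(X)|\prod_j\|w_j\|^2$ times a locally bounded function of $a$.

For some $\epsilon>0$ we have $\operatorname{tr}(X\Sigma)\ge\epsilon\sum_lx_l(1+|\beta_l|^2)$. Insert the Jacobian and rescale $\beta_l$ by $x_l^{-1/2}$. The integral of the absolute value in (5) is then bounded by a constant times
$$\prod_{l=1}^p\int_0^\infty x^{\operatorname{Re}a-1}(1+1/x)^{l-1}e^{-\epsilon x}dx .$$
This converges locally uniformly for $\operatorname{Re}a>p-1$. Both sides of (5) are therefore analytic on that half-plane, and they agree throughout it.

*The distribution.* Let $\mu$ be the image of $f_a(X)\,dX$ under $X\mapsto\operatorname{Re}X\in\mathcal P_T$, and let $m$ correspond to $\mu$ as in (2). For real symmetric $\Sigma$ we have $\operatorname{tr}(X\Sigma)=\operatorname{tr}\{(\operatorname{Re}X)\Sigma\}$, so $F=h^{-a}$.

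For a Gaussian vector with covariance $\Sigma$, $\sigma_j$ is the variance of coordinate $j$ given the coordinates in $N_j$. The determinant of $\Sigma$ is the product of the variances given all later coordinates. Thus $h(\Sigma)\ge\det\Sigma$, with equality when $\Sigma^{-1}\in\mathcal P_T$. Hence $Z=1$ on $\mathcal P_T$, and (1) coincides with (4).

The function $\log h-\log\det$ attains its minimum at $\Sigma=\Omega_0^{-1}$. So at that point $E\Omega=\nabla\log h=\nabla\log\det=\Omega_0$. The assertion about averages follows from $F^K=h^{-Ka}$ and the uniqueness of Laplace transforms. $\square$

*Proof of Theorem 2.* We treat the four-cycle first and then reduce the general case to it. Holomorphic extension is a familiar way to exclude Laplace transforms (Scott and Sokal, 2014), and it is known that the likelihood equations of the four-cycle have several complex solutions (Sturmfels and Uhler, 2010). We combine these two facts.

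*The four-cycle.* Let $\mathcal L$ be the space of real symmetric $4\times4$ matrices with zero $(1,3)$ and $(2,4)$ entries, and let $\mathcal K=\{W\in\mathcal L:I\preceq W\preceq40I\}$. For positive semidefinite $Y\in\mathcal L$, put
$$\phi_Y(W)=(\det W)^{-a}e^{-\operatorname{tr}(YW^{-1})}.$$
We claim that the constant function 1 is not a uniform limit on $\mathcal K$ of nonnegative linear combinations of the $\phi_Y$.

Suppose that $(\det W)^{-a}F_\nu(W^{-1})\to1$ uniformly on $\mathcal K$, where each $F_\nu(S)$ is a nonnegative combination of the functions $e^{-\operatorname{tr}(YS)}$. Consider the ball
$$\mathcal B=\{W\in\mathcal L+\mathrm i\mathcal L:\|W-20I\|<20\}$$
in the operator norm. Its defining inequality reads $W^*W\prec20(W+W^*)$, which is equivalent to $\operatorname{Re}W^{-1}\succ I/40$. So on $\mathcal B$ we have $|F_\nu(W^{-1})|\le F_\nu(I/40)\to40^{4a}$.

By Montel's theorem, a subsequence of the functions $F_\nu(W^{-1})$ converges on $\mathcal B$ to a holomorphic function. The limit equals $(\det W)^a$ for real $W$ near $20I$. It therefore equals the holomorphic branch of $(\det W)^a$ on the whole convex set $\mathcal B$.

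Let $A$ be the adjacency matrix of the four-cycle, and take
$$W'=5I+\tfrac52\mathrm iA,\qquad W''=4I+4\mathrm iA .$$
These normal matrices have eigenvalues $5,5,5\pm5\mathrm i$ and $4,4,4\pm8\mathrm i$. Both lie in $\mathcal B$, and their determinants are $1250$ and $1280$. Their inverses are circulant, with first rows
$$\tfrac1{20}(3,-\mathrm i,-1,-\mathrm i)\qquad\text{and}\qquad\tfrac1{20}(3,-\mathrm i,-2,-\mathrm i).$$
The inverses differ only in the entries where members of $\mathcal L$ vanish, so $F_\nu(W'^{-1})=F_\nu(W''^{-1})$ for every $\nu$. The determinant stays positive along the segments from $20I$ to $W'$ and to $W''$. We conclude that $1250^a=1280^a$, which is false. This proves the claim.

By the Hahn–Banach and Riesz theorems, there are finite positive measures $\pi_+$ and $\pi_-$ on $\mathcal K$ such that
$$\int\phi_Y\,d\pi_+\ge\int\phi_Y\,d\pi_-\ \text{ for all }Y,\qquad\pi_+(\mathcal K)<\pi_-(\mathcal K).\tag{10}$$
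Since $\phi_Y>0$, we have $\pi_+\ne0$. Put $\gamma(a)=\pi_-(\mathcal K)/\pi_+(\mathcal K)>1$.

*Contraction.* Let $Z_-$ and $Z_+$ be the infimum and supremum of $Z$ on $\mathcal P_G$. We may assume that $Z_+<\infty$. Formula (2) defines $Z$ at every positive definite matrix. Suppose that $\Omega'\in\mathcal P_G$ and $(1+\epsilon)^{-1}\Omega'\preceq\Omega''\preceq(1+\epsilon)\Omega'$. Since $F$ is decreasing and $\mathcal P_G$ is a cone,
$$(1+\epsilon)^{-2ap}Z_-\le Z(\Omega'')\le(1+\epsilon)^{2ap}Z_+.\tag{11}$$

In each of the $4b$ sets $B$ of the quadrilaterals, choose a root and a spanning tree in $G$. We introduce new coordinates $(z,y)$ for $x\in\mathbb R^p$. The vector $z\in\mathbb R^{4b}$ lists the values at the roots. The vector $y$ lists the differences along the tree edges and the values at nodes outside the sets. Then $x=Cz+C'y$, where $(C,C')$ is invertible and the columns of $C$ are the indicator vectors of the sets.

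Let $W=\operatorname{diag}(W_1,\dots,W_b)$ with each $W_l\in\mathcal K$. Define a symmetric $p\times p$ matrix $\widetilde W$ by placing $W_{BB}$ on the diagonal at the root of $B$, and $W_{BB'}$ on one edge of $G$ joining each pair of consecutive sets $B,B'$. Such edges exist by Q1, and $C^T\widetilde WC=W$. Let $\Omega'_t$ and $\Omega''_t$ be the matrices of the quadratic forms
$$x^T\widetilde Wx+t|y|^2\qquad\text{and}\qquad z^TWz+t|y|^2 .$$
The first has the zero pattern of $G$. The two forms differ by
$$O(|z||y|+|y|^2)=O(t^{-1/2})\,(z^TWz+t|y|^2),$$
uniformly in $W$. So for any $\epsilon>0$ and all sufficiently large $t$, we have $\Omega'_t\in\mathcal P_G$, and (11) applies to $\Omega''_t$ for every $W\in\mathcal K^b$.

Now $(\Omega''_t)^{-1}=CW^{-1}C^T+C'C'^T/t$, and $\det\Omega''_t$ is $\prod_l\det W_l$ times a constant depending on $t$. By (2), there is a positive measure $\mu_t$ on $\mathcal P_H$, independent of $W$, such that
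$$Z(\Omega''_t)=\int\prod_{l=1}^b\phi_{Y_l(X)}(W_l)\,\mu_t(dX).$$
Here $Y_l(X)$ is the $l$th diagonal $4\times4$ block of $C^TXC$. It is positive semidefinite, and it belongs to $\mathcal L$ by Q2. By (10) and Tonelli's theorem,
$$\int Z(\Omega''_t)\,d\pi_+^{\otimes b}\ge\int Z(\Omega''_t)\,d\pi_-^{\otimes b}.$$
Together with (11), this gives $(1+\epsilon)^{4ap}Z_+\ge\gamma(a)^bZ_-$. Let $\epsilon\to0$. $\square$

For the remaining proofs, say that two node sets *touch* if they intersect or are joined by an edge of $H$. Write $H[U]$ for the subgraph induced on $U$. A *routing* on $U$ assigns to each ordered pair of nodes of $U$ a random path between them in $G[U]$. Its *load* is the largest probability that a given node lies on the path between two independent uniform nodes. Sampling paths from a flow in this way follows Grohe and Marx (2009).

**Lemma 4.** *Suppose that $(G,H)$ has no chordless quadrilateral.*

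*(a) If $A_1,\dots,A_4$ are connected in $G$ and cyclically consecutive sets intersect, then $A_1$ touches $A_3$ or $A_2$ touches $A_4$.*

*(b) If $U$ has a routing of load $\theta$, then $\dim H[U]\ge1/(4\theta^2)$.*

*(c) Every nonempty $U$ contains a set $S_U$ with $|S_U|\le4c_0(\dim H[U])^{1/2}\log p$ such that each component of $G[U\setminus S_U]$ has at most $|U|/2$ nodes.*

*Proof.* (a) Suppose that neither pair touches. Let $B_2$ be the interior of a shortest path within $A_2$ from $A_1$ to $A_3$, and define $B_4$ in the same way within $A_4$. These interiors avoid $A_1\cup A_3$, and they are nonempty because $G\subseteq H$. Then $A_1,B_2,A_3,B_4$ is a chordless quadrilateral, a contradiction.

(b) Draw independent uniform nodes $v_1,\dots,v_4$ of $U$. Given these, draw independent paths $A_i$ from $v_i$ to $v_{i+1}$ according to the routing. The paths $A_1$ and $A_3$ are independent. A union bound over the nodes and edges of $H[U]$ shows that they touch with probability at most $2\theta^2\dim H[U]$. The same holds for $A_2$ and $A_4$. By (a), the two probabilities sum to at least one.

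(c) Let $U'\subseteq U$. A flow of value $\varphi>0$ on $G[U']$ gives a routing of load at most $1/(\varphi|U'|^2)$. By (b), $\varphi|U'|^2\le2(\dim H[U])^{1/2}$, and this is also true if $\varphi=0$. Lemma 2 gives a partition $U'=A\cup S\cup B$, labeled so that $|A|\le|B|$, with
$$|S|\le2c_0(\dim H[U])^{1/2}\log p\;\frac{|A\cup S|}{|U'|}.$$
Start with $U'=U$. Add $S$ to $S_U$, replace $U'$ by $B$, and repeat while $|U'|>|U|/2$. The removed sets $A\cup S$ are nonempty and disjoint, so the process ends and the fractions above sum to at most 2. Each removed $A$, and the final $U'$, has at most $|U|/2$ nodes. $\square$

*Proof of Theorem 3.* The upper bound follows from Theorem 1. For the lower bound, suppose that $\mathcal P_H$ carries an exact base measure. By Theorem 2, Lemma 4 applies. We use its separators to build a triangulation by nested dissection (George, 1973), and count edges as in Agrawal et al. (1993).

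Take the full node set as the first *piece*. The children of a piece $U$ are the components of $G[U\setminus S_U]$. There are at most $1+\log_2p$ levels, and the sets $S_U$ partition the nodes. The pieces at one level are disjoint, so at each level
$$\sum_U|S_U|^2\le M:=16c_0^2\,(\dim H)\log^2p .$$

Let $N(U)$ be the set of neighbors of $U$ in $G$ that lie outside $U$. It is contained in the separators of the ancestors of $U$. Form $T\supseteq G$ by joining each node of $S_U$ to all other nodes of $S_U\cup N(U)$, for every piece $U$.

Each $N(U)$ is a clique of $T$. Indeed, let $v,v'\in N(U)$, where $v\in S_{U'}$ lies at a level at least as deep as $v'$. Since $v'$ is adjacent to $U\subseteq U'$, it belongs to $S_{U'}\cup N(U')$, so $v$ and $v'$ are joined. Listing the nodes from the deepest level upward is therefore a perfect elimination order. Thus $T$ is a triangulation, and
$$\dim T\le\sum_U|S_U|\,\big(|S_U|+|N(U)|\big).\tag{12}$$

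Fix two distinct levels. For a piece $U$ at the deeper one, let $U'$ be its ancestor at the other, and put $b_U=|N(U)\cap S_{U'}|$. Then $b_U\le|S_{U'}|$ and $\sum_{U\subseteq U'}b_U\le d\,|S_{U'}|$. Hence $\sum_Ub_U^2\le dM$, and the Cauchy–Schwarz inequality gives $\sum_U|S_U|b_U\le\sqrt d\,M$. Summing over pairs of levels in (12),
$$t(G)\le(1+\log_2p)^2\sqrt d\,M,$$
which is the required bound. $\square$

*Proof of Theorem 4.* For the upper bounds, apply (12) with separators consisting of the middle coordinate hyperplanes of each box. This is the classical nested dissection of a lattice of dimension $g\ge2$. At scale $s$ there are $O((\ell/s)^g)$ boxes, each with $|S_U|+|N(U)|=O(s^{g-1})$. Summing over dyadic $s$ gives $t(G)=O(\ell^2\log\ell)$ for $g=2$ and $t(G)=O(\ell^{2g-2})$ for $g\ge3$. Now apply Theorem 1.

For the lower bounds, suppose that $\mathcal P_H$ carries an exact base measure for some $a>0$, so that Lemma 4 applies.

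(i) We adapt the row and column count that Hoffman et al. (1973) used for elimination graphs. Consider a square of side $3s$. Choose one of its $s$ leftmost columns, one of its $s$ rightmost columns, one of its $s$ top rows and one of its $s$ bottom rows. By Lemma 4(a), $H$ joins the two columns or the two rows. Consequently, either all $s^2$ pairs of columns or all $s^2$ pairs of rows are joined.

The square thus contains at least $s^2$ edges of $H$ whose length in the maximum norm lies strictly between $s$ and $3s$. If $3s\le\ell$, disjoint squares supply at least $s^2\lfloor\ell/3s\rfloor^2\ge\ell^2/36$ such edges. The scales $s=1,3,9,\dots$ give distinct edges, so $\dim H\ge\ell^2\lfloor\log_3\ell\rfloor/36$.

(ii) Route between two nodes by correcting their coordinates one at a time. For independent uniform endpoints, each of the $g$ segments lies on a uniformly distributed line parallel to one axis. The load is therefore at most $g\,\ell^{1-g}$. Lemma 4(b) gives $\dim H\ge\ell^{2g-2}/(4g^2)$.

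(iii) Let $S$ be the separator that Lemma 4(c) gives for the full node set. Either $|S|\ge p/2$, or some union of components of $G-S$ has between $p/4$ and $p/2$ nodes. All outside neighbors of such a union lie in $S$. In both cases $|S|\ge\eta p/4$, so $\dim H\ge\eta^2p^2/(16c_0\log p)^2$. $\square$
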